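# Optimal grid sizes for reproducing complete Gaussian curves, up to their quadratic variation, from synchronously sampled functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when noisy, synchronously sampled curves can replace completely observed curves in all decision problems with bounded loss. We observe $n$ Gaussian curves with Gaussian errors on a quasi-uniform grid of $p$ points. The unknown covariance kernel is $\gamma$-Hölder above the diagonal, its reproducing kernel Hilbert space is the Sobolev space of integer order $k$, and $s=\gamma-2k>0$. The case $k=1$ corresponds to paths of Brownian roughness. A complete curve reveals the quadratic variation of its $(k-1)$th derivative, which no grid can do. We show that on sufficiently large grids nothing else is lost. If this one function is added to the data, the error variances are known and the mean is $(\gamma-k)$-Hölder, then the Le Cam distance to the complete sample has the exact order
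$$\min\big(1,\ n^{3/(4s+4)}p^{-1/(2k)}+n^{1/2}p^{-s/(2k)}\big).$$
For $k=1$, asymptotic equivalence thus holds if and only if $p\gg n^{\max\{3/(2\gamma-2),\,1/(\gamma-2)\}}$, and no other synchronous design lowers this threshold. For every $k$ and $s>1$, the equivalence threshold is also necessary and sufficient for reproducing the centered curves, standardized to unit quadratic variation, from the grid data alone. In this last result the mean is arbitrary and the error variances are unknown and heteroscedastic.

*Keywords.* Asymptotic equivalence, covariance kernel, dense functional data, Le Cam distance, synchronous design

## 1 Introduction

Much of the methodology of functional data analysis is developed for completely observed curves, whereas data are recorded at finitely many points and with errors. A basic question is how many points per curve make the difference negligible.

This question has been studied for one parameter and one loss at a time. A design is called dense if the mean, the covariance kernel or a principal component can be estimated as well as from complete curves. See Hall et al. (2006), Li and Hsing (2010), Cai and Yuan (2011), Zhang and Wang (2016), Holzmann and Wilk (2026) and Yan and Yao (2026). For synchronous designs, Berger and Holzmann (2024) treat kernels which, as in Mohammadi and Panaretos (2024), are $\gamma$-Hölder above the diagonal but may have a kink on it. Once $p$ exceeds $n^{1/(2\gamma)}$ by a logarithmic factor, their estimator has the same limit distribution as the empirical covariance of complete curves. Such results give no guarantee for other procedures.

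Le Cam's distance compares two experiments in all bounded decision problems at once (Le Cam, 1986). Following Brown and Low (1996) and Nussbaum (1996), asymptotic equivalence with white noise models has been proved for stationary and locally stationary Gaussian sequences (Golubev et al., 2010; Butucea et al., 2024) and for functional linear regression (Meister, 2011). Reiß (2011) and Holtz (2018) compare noisy discrete observations of one process with continuous observations which still contain noise. Ray and Schmidt-Hieber (2018) obtain matching bounds for the distance between density estimation and white noise. We are not aware of a published comparison between noisy grid data and error-free complete curves with a nonparametric covariance kernel. An obstacle is that the laws of complete curves are typically mutually singular.

Smoothness above the diagonal reduces this obstacle to a single function. For the nondegenerate Gaussian processes considered here, the kink of the kernel is the density of the quadratic variation (Baxter, 1956), and kernels with the same kink define equivalent laws (compare Shepp, 1966). One can therefore ask whether the grid data contain everything except the exact value of the kink.

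In the present paper we answer this question for Gaussian curves and errors on quasi-uniform grids. With known error variances and a smooth mean, we find the exact order of the Le Cam distance between the complete sample and the grid data supplemented by the kink. For paths of Brownian roughness the sharp threshold is
$$p\gg n^{1/(\gamma-2)}\quad\text{if }2<\gamma\le4,\qquad p\gg n^{3/(2\gamma-2)}\quad\text{if }\gamma\ge4 .$$
It is polynomially larger than the threshold for estimation. For $\gamma=4$, say, it is $n^{1/2}$ instead of $n^{1/8}$. For $\gamma>3$ we show in addition that the same grid size suffices to reproduce the centered, standardized curves when the kink, the mean and the error variances are all unknown. Both upper bounds are constructive: they give synthetic curves which asymptotically no test can distinguish from a genuine sample.

Section 2 introduces the model and the experiments. Section 3 contains the matching upper and lower bounds, and Section 4 the result without side information. Section 5 concludes, and the proofs are given in Section 6.

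We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the constants of the model, $a\simeq b$ if $a\lesssim b\lesssim a$, and $a_n\gg b_n$ if $a_n/b_n\to\infty$. Further, $\|\cdot\|$ is the Hilbert space or operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, and $\preceq$ the positive semidefinite order.

## 2 The model, smoothness classes and experiments

We observe
$$Y_{i,j}=\mu(x_j)+Z_i(x_j)+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,p,\tag{1}$$
where the $Z_i$ are independent centered Gaussian processes on $[0,1]$ with covariance kernel $\Gamma$. The complete curves are $X_i=\mu+Z_i$.

**Assumption 1** (Gaussian errors). The $\epsilon_{i,j}\sim\mathcal N(0,\tau_j^2)$ are independent of each other and of the $Z_i$, and $0<\tau_{\min}\le\tau_j\le\tau_{\max}$.

**Assumption 2** (Design). With $x_0=0$ and $x_{p+1}=1$, we have $0\le x_{j+1}-x_j\le C_D/p$ for $0\le j\le p$, and $x_{j+1}-x_j\ge1/(C_Dp)$ for $1\le j<p$.

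Let $T=\{(x,y):0\le x\le y\le1\}$. The Hölder class $\mathcal H_T(\gamma,L)$ consists of the functions on $T$ whose Hölder norm of order $\gamma$ is at most $L$. This norm involves the derivatives up to the largest integer order strictly below $\gamma$. Derivatives of $\Gamma$ are always taken within $T$.

Fix $k\in\mathbb N$. Let $\Omega$ consist of $[0,1]$ and $k$ atoms $o_0,\dots,o_{k-1}$ of mass one, and put $\mathbb H=L_2(\Omega)$. For $f\in\mathbb H$ define
$$Jf(x)=\sum_{r<k}f(o_r)\frac{x^r}{r!}+\int_0^x\frac{(x-t)^{k-1}}{(k-1)!}f(t)\,dt=:\langle f,\kappa_x\rangle .$$
Then $\Gamma_0(x,y)=\langle\kappa_x,\kappa_y\rangle$ is the kernel of a $(k-1)$-fold integrated Brownian motion with standard normal initial values. For $0<c_0<1$, and $L$ larger than the Hölder norm of $\Gamma_0$ on $T$, we consider
$$\mathcal G=\big\{\Gamma:\ \Gamma_{|T}\in\mathcal H_T(\gamma,L),\quad c_0\Gamma_0\preceq\Gamma\preceq c_0^{-1}\Gamma_0\big\},\qquad s:=\gamma-2k>0.\tag{2}$$
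The second condition says that the reproducing kernel Hilbert space of $\Gamma$ is the Sobolev space of order $k$, with uniformly equivalent norms.

**Example.** For suitable $L$ and $c_0$, the class with $k=1$ contains Brownian motion with a random start and the stationary Ornstein–Uhlenbeck process. The class of order $k$ contains the Matérn kernel of index $k-1/2$. Any smooth covariance kernel may be added to these.

For $\Gamma\in\mathcal G$ put $G=\partial_1^{k-1}\partial_2^{k-1}\Gamma$ and define the *kink* by
$$\sigma^2(x)=\partial_1G(x,x)-\partial_2G(x,x),\qquad\sigma(o_r)=1.$$
We also write $\sigma$ for the corresponding multiplication operator on $\mathbb H$. Define a symmetric kernel $\theta$ on $\Omega^2$, identified with its integral operator, by
$$\theta(x,y)=\partial_1^k\partial_2^k\Gamma(x,y)\ \ (x\le y),\qquad\theta(o_r,y)=\partial_1^r\partial_2^k\Gamma(0,y),\qquad\theta(o_r,o_{r'})=\partial_1^r\partial_2^{r'}\Gamma(0,0)-\delta_{rr'}.\tag{3}$$

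**Lemma 1.** *For $\Gamma\in\mathcal G$ we have $\Gamma(x,y)=\langle\Sigma\kappa_x,\kappa_y\rangle$ with $\Sigma=\sigma^2+\theta$. Moreover $c_0I\preceq\Sigma\preceq c_0^{-1}I$ and $c_0\le\sigma^2\le c_0^{-1}$. If $\mu\in\mathcal H_{[0,1]}(\gamma-k,L)$, the dyadic quadratic variation of $X_1^{(k-1)}$ on $[0,x]$ is almost surely $\int_0^x\sigma^2$.*

For such a mean we write $\mu=J\nu$. Observing $X_i$ is then the same as observing the generalized Gaussian vector $\xi_i\sim\mathcal N(\nu,\Sigma)$ on $\mathbb H$ given by
$$\xi_i(f)=\sum_{r<k}f(o_r)X_i^{(r)}(0)+\int_0^1f\,dX_i^{(k-1)} .$$
We write $f^\sigma=\sigma^{-1}f$ for vectors and $\theta^\sigma=\sigma^{-1}\theta\sigma^{-1}$ for kernels. The *standardized curve* is $\xi_i^\sigma\sim\mathcal N(\nu^\sigma,I+\theta^\sigma)$, and $I+\theta^\sigma\succeq c_0^2I$. For $k=1$ it is the curve $X_i(0)+\int_0^x\sigma^{-1}dX_i$. By Lemma 1, the complete sample carries the same information as $\sigma$ together with the standardized curves.

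For experiments $\mathcal E=(P_\vartheta)$ and $\mathcal F=(Q_\vartheta)$, the deficiency is
$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_\vartheta\,{\rm TV}(\mathsf KP_\vartheta,Q_\vartheta),$$
where $\mathsf K$ runs over Markov kernels and ${\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The Le Cam distance $\Delta(\mathcal E,\mathcal F)$ is the larger of the two deficiencies. For losses in $[0,1]$, every procedure in $\mathcal F$ has counterparts in $\mathcal E$ whose risks exceed its own by at most an amount arbitrarily close to $\delta(\mathcal E,\mathcal F)$.

In Section 3 the parameter is $(\mu,\Gamma)\in\mathcal H_{[0,1]}(\gamma-k,L)\times\mathcal G$, and the $\tau_j$ are known. We compare three experiments:

- $\mathcal E_{n,p}$, in which the grid data (1) are observed;
- $\mathcal E^+_{n,p}$, in which the grid data and $\sigma$ are observed;
- $\mathcal F_n$, in which $X_1,\dots,X_n$ are observed.

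**Remark 1** (The kink cannot be reproduced). We have $\delta(\mathcal E_{n,p},\mathcal F_n)=1$ for all $n$ and $p$. Indeed, the kernels $c\Gamma_0$ with $c$ near one give uncountably many laws of $X_1$ carried by disjoint sets. The laws of the grid data are mutually equivalent, so their images under a Markov kernel charge only countably many of these sets. Hence one must either supply $\sigma$, for which a single complete curve suffices, or pass to standardized curves.

## 3 Optimal rates for the Le Cam distance and asymptotic equivalence

### 3.1 Upper bounds

Set
$$a_{n,p}=n^{3/(4s+4)}\,p^{-1/(2k)}+n^{1/2}\,p^{-s/(2k)}.\tag{4}$$

**Theorem 1.** *Let $s>0$ and let Assumptions 1 and 2 hold, with known $\tau_j$. Then, on the parameter set $\mathcal H_{[0,1]}(\gamma-k,L)\times\mathcal G$ and for sufficiently large $n$ and $p$,*
$$\Delta(\mathcal E^+_{n,p},\mathcal F_n)\lesssim a_{n,p}.$$

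The proof is given in Section 6.2.

**Remark 2** (The rate). Put $K=n^{1/(2s+2)}$ and $h=p^{-1/(2k)}$, so that $a_{n,p}=K^{3/2}h+\sqrt n\,h^s$. The errors hide the behavior of a curve at scales below $h$, while the sample resolves $\theta$ down to scale $1/K$. The second term measures the part of $\theta$ at scales below $h$. The first comes from the end of the interval, where each of $K$ coefficients of $\theta$ loses a fraction $Kh$ of its information. In dimension $d$, a relative loss of information becomes visible at size $d^{-1/2}$; compare Mammen (1986) and Axelrod et al. (2024).

**Remark 3** (Proof techniques). We apply a linear filter to each curve and add an independent Gaussian process. This process is chosen so that the output would have exactly the right law if a pilot estimate were the truth. The bias of the filter then acts only on the estimation error. The filter has to be almost a contraction, which rules out ordinary extrapolation to the unresolved ends of the curve. Instead we stretch a neighboring zone of length $1/K$ over each end. The use of two subsamples goes back to Nussbaum (1996).

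### 3.2 Lower bounds

**Theorem 2.** *Let $s>0$, let Assumption 1 hold, and let $n$ and $p$ be sufficiently large. The following bounds hold already on the submodel with $\mu=0$ and $\sigma\equiv1$.*

*(i) Under Assumption 2, $\ \delta(\mathcal E^+_{n,p},\mathcal F_n)\gtrsim\min(1,a_{n,p})$.*

*(ii) If $k=1$, then $\delta(\mathcal E^+_{n,p},\mathcal F_n)\gtrsim\min(1,a_{n,p}^2)$ for arbitrary design points $x_1,\dots,x_p\in[0,1]$.*

The proof is given in Section 6.3.

### 3.3 Asymptotic equivalence

Put
$$\alpha=\max\Big(\frac3{4s+4},\frac1{2s}\Big),\qquad p_n^\star=n^{2k\alpha}.$$

**Corollary 3.** *Under the assumptions of Theorem 1, $\Delta(\mathcal E^+_{n,p},\mathcal F_n)\simeq\min(1,a_{n,p})$. As $n,p\to\infty$, the two experiments are asymptotically equivalent if and only if $p\gg p_n^\star$. For $k=1$ this condition is necessary under every synchronous design.*

**Remark 4** (Two dense regimes). For $k=1$ there is a polynomial range of grid sizes, between $n^{1/(2\gamma)}$ and $p_n^\star$, in which $\Gamma$ is estimable at the parametric rate but the experiments still differ. The proof exhibits two problems which detect the difference. One is testing for a rapidly oscillating component. The other is recovering the signs of the coefficients which predict the second half of a curve from the first. On the other hand, $p_n^\star\ll n$ for $\gamma>3$. Equivalence thus sets in long before individual Brownian paths can be recovered to accuracy $n^{-1/2}$, which takes about $n^2$ points.

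## 4 Extension to an unknown kink, mean and error variances

We now supply no side information. The parameter is $(\mu,\Gamma,\tau_1,\dots,\tau_p)$, where $\mu$ is an *arbitrary* function, $\Gamma\in\mathcal G$ and $\tau_j\in[\tau_{\min},\tau_{\max}]$. Let $\mathcal F_n^\circ$ be the experiment in which the standardized versions of $Z_1,\dots,Z_n$ are observed completely. Their joint law is $\mathcal N(0,I+\theta^\sigma)^{\otimes n}$.

**Theorem 4.** *Let $s>1$ and let Assumptions 1 and 2 hold. On this parameter set, as $n,p\to\infty$,*
$$\delta(\mathcal E_{n,p},\mathcal F_n^\circ)\to0\qquad\text{if and only if}\qquad p\gg p_n^\star .$$

The proof is given in Section 6.4.

**Remark 5** (Leaving out the diagonal). Plugging in estimates of $\sigma$ and $\tau_j$ leaves a covariance error in a narrow band around the diagonal. As in the estimator of Berger and Holzmann (2024), we discard the contaminated entries. Here, however, the band has to be refilled so that the result is again a sample of independent Gaussian curves. Lemma 6 makes this possible. It shows that any linear contraction of a small covariance perturbation can be carried out, approximately, on the sample itself. We use it to stretch the upper triangle over the band.

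## 5 Conclusions and discussion

For the Gaussian class (2), a quasi-uniform grid with $p\gg p_n^\star$ loses only the exact quadratic variation, and smaller grids lose more. In the setting of Theorem 1, any test or confidence set designed for complete curves can be applied to the synthetic curves. Its error probabilities then change by $O(a_{n,p})$.

Several questions remain open. Theorem 4 gives the threshold but not the exact order of the deficiency, and it does not cover $0<s\le1$. For $k\ge2$, designs which accumulate at the boundary might lower the threshold. Our arguments also do not cover non-Gaussian curves or fractional singularities on the diagonal.

## 6 Proofs

### 6.1 Preliminaries

If $\Sigma_1\succeq cI$, the Gaussian Kullback–Leibler formula and Pinsker's inequality give
$${\rm TV}\big(\mathcal N(\nu_1,\Sigma_1)^{\otimes n},\mathcal N(\nu_2,\Sigma_2)^{\otimes n}\big)\le C(c)\sqrt n\,\big(\|\nu_1-\nu_2\|+\|\Sigma_1-\Sigma_2\|_{\rm HS}\big).\tag{5}$$
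This bound is dimension free and so holds on $\mathbb H$.

We write $F=O_*(\beta)$ if $(\mathbb E|F|^r)^{1/r}\le C_r\beta$ for every $r\ge2$, uniformly in all indices and parameters. By the inequalities of Hölder and Minkowski, such bounds may be multiplied, summed and integrated, also in square mean. For polynomials of degree at most two in Gaussian variables it suffices to check $r=2$, by hypercontractivity.

*Proof of Lemma 1.* Since $J$ is injective, the $\kappa_x$ span a dense subspace. Hence (2) defines an operator $\Sigma$ with the stated bounds. The map $x\mapsto\kappa_x$ is $k-1$ times differentiable, with $\kappa_0^{(r)}=\mathbf 1_{o_r}$ and $\kappa_x^{(k-1)}=\mathbf 1_{o_{k-1}}+\mathbf 1_{[0,x]}$. This gives the entries of $\Sigma$ which involve an atom. It also shows that, for intervals $I$ and $I'$, $\langle\Sigma\mathbf 1_I,\mathbf 1_{I'}\rangle$ is the increment of $G$ over $I\times I'$.

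For disjoint intervals this increment is $\iint_{I\times I'}\theta$. For $I=I'=[a,b]$, integrating $\partial_1\partial_2G$ over the upper half of the square in both orders yields
$$G(b,b)-2G(a,b)+G(a,a)=\iint_{I\times I}\theta+\int_I\sigma^2 .$$
Thus $\Sigma=\sigma^2+\theta$. As $\theta$ is compact, the values of $\sigma^2$ on $[0,1]$ lie in the spectrum of $\Sigma$.

Finally, the increments of $X_1^{(k-1)}$ over cells of length $2^{-l}$ have means $O(2^{-l})$ and a covariance matrix of norm $O(2^{-l})$. Their sum of squares over $[0,x]$ has mean $\int_0^x\sigma^2+O(2^{-l})$ and variance $O(2^{-l})$. The Borel–Cantelli lemma concludes the proof. ∎

Note that $\sigma^2$ and $\sigma^{-1}$ have bounded Hölder norms of order $s+1$ on $[0,1]$.

### 6.2 Proof of Theorem 1

Let $n$ be large, $K=\lceil n^{1/(2s+2)}\rceil$, and let $h=1/m$ with $m\in\mathbb N$ satisfy
$$h\ge C_0\,p^{-1/(2k)},\qquad K^{3/2}h\le1,\tag{6}$$
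for a large constant $C_0$. Put $t_l=lh$ and $q=\lfloor1/(Kh)\rfloor$. Then $3<q\le m/2$, $K^{2k}\le p$ and $\sqrt nK^{-s}\le K$.

**Local statistics.** For $y\in\mathbb R^p$ let $\mathcal Iy$ be the piecewise polynomial of degree less than $k$ which, on each $[x_j,x_{j+1})$, interpolates $y$ at $k$ consecutive neighboring design points. We identify a function with its values on the grid. By Assumption 2, $\mathcal Iy(x)$ depends only on design points within distance $C/p<h/2$ of $x$. Together with Taylor's formula, the same assumption gives
$$\|\mathcal Iy\|^2\lesssim\|y\|^2/p,\qquad|\mathcal IJf-Jf|(x)\lesssim p^{1-k}\int_{|t-x|\le C/p}|f(t)|\,dt.\tag{7}$$

Let $0\le u\le1$ be smooth, even and supported in $[-1,1]$, with $u(t)+u(t-1)=1$ on $[0,1]$. Put $u_l(t)=h^{-1/2}u(t/h-l)$. Choose smooth functions $w_r$ supported in $(0,1)$ with $\int w_r(t)\,t^{r'}/r'!\,dt=\delta_{rr'}$ for $r,r'<k$. For one row $Y$ of the data define
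$$U_{o_r}=h^{-r-1}\int w_r(t/h)\,\mathcal IY(t)\,dt\quad(r<k),\qquad U_l=(-1)^k\int u_l^{(k)}\,\mathcal IY\quad(3\le l\le m-3).$$
We call $l=3,\dots,m-3$ the *interior* indices. By linearity $U=A\xi+N\epsilon$ with known operators $A$ and $N$. Thus
$${\rm Cov}(U)=B+A\theta A^*,\qquad B=B(\sigma,\tau)=A\sigma^2A^*+N\,{\rm diag}(\tau_j^2)\,N^* .$$
Let $b_{o_r},b_l\in\mathbb H$ be the rows of $A$. Let $D_\sigma$ be the diagonal matrix with entries $1$ at the atoms and $\sigma(t_l)^{-1}$ at the interior indices.

**Lemma 2.** *(i) The function $b_l-u_l$ vanishes outside $[t_l-\frac32h,t_l+\frac32h]$ and is $O(h^{1/2})$. The function $b_{o_r}-\mathbf 1_{o_r}$ vanishes outside $[0,\frac32h]$ and is $O(1)$.*

*(ii) The squared norms of the rows of $N$ are $O(1/(ph^{2k}))$ at interior indices and $O(h)$ at atoms.*

*(iii) We have $B_{o_r,l}=0$, and $B_{l,l'}=0$ for $|l-l'|\ge3$. Moreover $D_\sigma BD_\sigma\preceq(1+Ch)I$.*

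*Proof.* Integration by parts gives $(-1)^k\int u_l^{(k)}Jf=\int u_lf$. By (7), replacing $Jf$ with $\mathcal IJf$ changes this by at most $Ch^{-1/2}(ph)^{-k}$ times the integral of $|f|$ over the stated interval. By (6), $(ph)^{-k}\le h$. Similarly, the moment conditions on $w_r$ give $\langle b_{o_r},f\rangle=f(o_r)+O\big(h^{k-1-r}\int_0^{3h/2}|f|\big)$. This proves (i). Part (ii) follows from the first bound in (7).

The zeros of $B$ come from disjoint supports, and its block on the atoms is $I+O(h)$. Now let $v$ be supported on the interior indices, and let $\nabla v$ be its first differences after extension by zero. On each cell we use the identity
$$(uv_l+(1-u)v_{l+1})^2=uv_l^2+(1-u)v_{l+1}^2-u(1-u)(v_{l+1}-v_l)^2 .$$
With $c_u=\int_0^1u(1-u)>0$ we obtain
$$\Big\|\sum v_lu_l\Big\|^2=\|v\|^2-c_u\|\nabla v\|^2,\qquad\Big\|\sum v_lu_l^{(k)}\Big\|^2\lesssim h^{-2k}\|\nabla v\|^2 .$$
Since $\sigma$ is Lipschitz, (i) gives $\|\sigma A^*D_\sigma v-\sum v_lu_l\|\lesssim h\|v\|$. Also $\|\nabla D_\sigma v\|\lesssim\|\nabla v\|+h\|v\|$. Hence
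$$v^\top D_\sigma BD_\sigma v\le(1+Ch)\|v\|^2-c_u\|\nabla v\|^2+CC_0^{-2k}\big(\|\nabla v\|^2+h^2\|v\|^2\big).$$
This proves (iii) if $C_0$ is large. ∎

**Stretching.** For $v\in\mathbb R^d$ with $d>3$, regard $v$ as a step function on $[0,d]$ and put
$$(S_dv)_j=\sqrt{1-3/d}\int_{j-1}^jv\big((1-3/d)t\big)\,dt .$$
For $d\le3$ put $S_d=0$. The vector $S_dv$ does not depend on the last three entries of $v$, and $\|S_d\|\le1$ by Jensen's inequality. Moreover,
$$(S_dv)_j\ \text{ is }\ 1-O(1/d)\ \text{ times a convex combination of }v_{j-3},\dots,v_j.\tag{8}$$

We define a map $R$ from the space in which $U$ takes its values to $\mathbb H$. It is the identity on the atoms. The interior coordinates are padded with zeros to the index set $\{0,\dots,m\}$. We then apply $S_q$ to the last $q$ coordinates and its mirror image to the first $q$. Finally we interpolate linearly between the nodes $t_l$ and multiply by $h^{-1/2}$. By Jensen's inequality, $\|R\|\le1$. Set
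$$\Pi=RD_\sigma A\,\sigma .$$
Lemma 2 gives $\|A\|\lesssim1$ and $\|\Pi\|\lesssim1$.

The *pieces* of $\Omega^2$ are $T$, the segments $\{o_r\}\times[0,1]$ and the pairs of atoms. We call a random symmetric kernel $F$ *regular of size* $\beta\le1$ if the following holds at each point $v$ of each piece. For $w$ in that piece with $|w-v|\le1/K$,
$$F(w)=G_v(w)+O_*(|w-v|^s),$$
where $G_v$ is smooth and its derivatives of order $j=0,1,2$ are $O_*(\beta K^j)$ there. Regular functions on $\Omega$ are defined in the same way.

Taylor expansion shows that $\theta$ is regular of size $1$, and that $F^\sigma$ is regular of size $\beta$ whenever $F$ is. A regular kernel satisfies
$$F(w)=O_*(\beta),\qquad F(w)-F(w')=O_*(\beta Kh+h^s)\quad\text{for }|w-w'|\lesssim h.\tag{9}$$
By symmetry, the second bound also holds across the diagonal.

**Lemma 3.** *If $F$ is regular of size $\beta$, then $\|\Pi F\Pi^*-F\|_{\rm HS}=O_*(\beta\sqrt K\,h+h^s)$. The same bound holds for $\|\Pi f-f\|$ if $f$ is a regular function of size $\beta$.*

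*Proof.* As $F$ is symmetric and $\|\Pi\|\lesssim1$, it suffices to bound $\|\Pi f-f\|$ for $f=F(\cdot,y)$, uniformly in $y\in\Omega$. By Lemma 2(i), $\Pi f-f=O_*(\beta h)$ on the atoms, and
$$h^{-1/2}(D_\sigma A\sigma f)_l=\int f(t_l+hz)\,u(z)\,dz+O_*(\beta h).$$
With (8) and (9) this gives $(\Pi f-f)(x)=O_*(\beta Kh+h^s)$ for all $x\in[0,1]$. We use this bound for $x$ within $(q+1)h$ of an endpoint or within $2h$ of $y$. These points form a set of measure $O(1/K)$.

For every other $x$, the value $\Pi f(x)$ is, up to $O_*(\beta h)$, the average of $f$ under a probability density on $[x-2h,x+2h]$ with mean $x$. This average reproduces affine functions. Regularity therefore gives $(\Pi f-f)(x)=O_*(\beta h+\beta K^2h^2+h^s)$. We integrate the squares and use $K^2h^2\le\sqrt K\,h$. The same argument applies to regular functions. ∎

**Pilot estimators.**

**Lemma 4.** *From between $n/3$ and $n$ rows of (1) one can construct, without knowing $\sigma$ or $\tau$, estimators $\hat\theta$, $\hat\nu$ and $\hat\Gamma$ with the following properties. The errors $\Xi=\theta-\hat\theta$ and $\nu-\hat\nu$ are regular of size $K^{-s}$, and $\hat\Gamma-\Gamma=O_*(n^{-1/2})$ pointwise on $T$.*

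*Proof.* Partition $[0,1]$ into intervals $I_1,\dots,I_K$ of equal length. Let $\Lambda_cy$ be the least squares polynomial of degree $\lceil\gamma\rceil$ fitted to the data in $I_c$. Since $p/K$ is large, the rescaled Gram matrix is uniformly positive definite by Assumption 2. So for $x$ within $O(1/K)$ of $I_c$, the linear form $y\mapsto(\Lambda_cy)^{(r)}(x)$ has $O(p/K)$ weights of size $O(K^{r+1}/p)$.

If $\|f\|\le1$, then $Jf$ differs on $I_c$ by $O(K^{1/2-k})$ from a polynomial of degree less than $k$ with bounded coefficients. Hence $|(\Lambda_cJf)^{(r)}(x)|\lesssim1+K^{r+1/2-k}$. The errors contribute a variance of order $K^{2r+1}/p$. Since $\|\Sigma\|\lesssim1$ and $K^{2k}\le p$, it follows that
$${\rm Var}\,(\Lambda_cY)^{(r)}(x)\lesssim1\quad(r<k),\qquad{\rm Var}\,(\Lambda_cY)^{(k)}(x)\lesssim K.\tag{10}$$

For $c<c'$ let the polynomial $\pi_{cc'}(x,y)$ be the sample covariance of $(\Lambda_cY_i)(x)$ and $(\Lambda_{c'}Y_i)(y)$. The intervals are disjoint, so $\mathbb E\pi_{cc'}=(\Lambda_c\otimes\Lambda_{c'})\Gamma$. Take a smooth partition of unity $(\chi_{cc'})_{c<c'}$ on $T$ such that $\chi_{cc'}$ is supported within distance $3/K$ of $I_c\times I_{c'}$ and its derivatives of order $j$ are $O(K^j)$. For $r,r'\le k$, estimate $\partial_1^r\partial_2^{r'}\Gamma$ by $\sum\chi_{cc'}\,\partial_1^r\partial_2^{r'}\pi_{cc'}$. This defines $\hat\Gamma$ and, through (3) and symmetry, $\hat\theta$.

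Let $P_v$ be the Taylor polynomial of $\Gamma$ at $v\in T$. The estimation error at $w$ equals
$$G_v(w)+O(|w-v|^s),\qquad G_v=\sum\chi_{cc'}\,\partial_1^r\partial_2^{r'}(P_v-\pi_{cc'}).$$
Within distance $O(1/K)$ of $v$, the relevant polynomials $P_v-\mathbb E\pi_{cc'}=(\Lambda_c\otimes\Lambda_{c'})(P_v-\Gamma)$ are $O(K^{-\gamma})$. Their derivatives of order $(r,r')$ are therefore $O(K^{-s})$. By (10), the same derivatives of $\pi_{cc'}-\mathbb E\pi_{cc'}$ are $O_*(K/\sqrt n)=O_*(K^{-s})$. Each further derivative costs a factor $K$, by the equivalence of norms on polynomials of fixed degree. This proves that $\Xi$ is regular of size $K^{-s}$.

For $r=r'=0$ the bias is $O(K^{-\gamma})=O(n^{-1/2})$ and the variance is $O(1/n)$. The estimator $\hat\nu$ is obtained in the same way from the polynomials $\Lambda_c\bar Y$. Its bias is $O(K^{-s})$ and its variance is $O(K/n)$. ∎

**The randomization.** Take two disjoint samples of sizes between $n/3$ and $n$. Compute the pilot estimators from the first and condition on it. In this section $\hat\sigma=\sigma$ and $\hat\tau=\tau$; in Section 6.4 they will be estimators. Put
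$$\hat D=D_{\hat\sigma},\qquad\hat B=B(\hat\sigma,\hat\tau),\qquad\lambda^{-2}=\max(1,\|\hat D\hat B\hat D\|),\qquad\mathcal A=\{I+\hat\theta^{\hat\sigma}\succeq\tfrac12c_0^2I\}.$$
On $\mathcal A$ we transform each row of the second sample in two steps.

*Step 1.* Let $V$ be $\lambda\hat DU$ plus an independent $\mathcal N(0,I-\lambda^2\hat D\hat B\hat D)$ vector. Then
$${\rm Cov}(V)=I+\Theta+\Psi+E,\tag{11}$$
where
$$\Theta=\lambda^2\hat DA\hat\theta A^*\hat D,\qquad\Psi=\lambda^2\hat DA\,\Xi A^*\hat D,\qquad E=\lambda^2\hat D(B-\hat B)\hat D .$$

*Step 2.* Put $t=\min\big(1,\,2c_0^{-2}\|\hat\theta^{\hat\sigma}-R\Theta R^*\|_{\rm HS}\big)$ and output $\sqrt{1-t}\,RV+\zeta$. Here $\zeta$ is an independent Gaussian vector with mean $\hat\nu^{\hat\sigma}-\sqrt{1-t}\,\lambda R\hat DA\hat\nu$ and covariance
$$I+\hat\theta^{\hat\sigma}-(1-t)R(I+\Theta)R^*\ \succeq\ t(I+\hat\theta^{\hat\sigma})+(1-t)(\hat\theta^{\hat\sigma}-R\Theta R^*)\ \succeq\ 0 .$$
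If $E=0$, the covariance of the output differs from the target $I+\theta^\sigma$ by
$$(\hat\theta^\sigma-\hat\theta^{\hat\sigma})+\Xi^\sigma-(1-t)R\Psi R^*.\tag{12}$$

*Proof of Theorem 1.* Lemma 1 gives $\delta(\mathcal F_n,\mathcal E^+_{n,p})=0$. For the other deficiency we may assume that $a_{n,p}$ is small. Then $m=\lfloor p^{1/(2k)}/C_0\rfloor$ satisfies (6). We have $E=0$ and $1-\lambda^2\lesssim h$, as well as
$$R\Theta R^*=\lambda^2\Pi\hat\theta^\sigma\Pi^*,\qquad R\Psi R^*=\lambda^2\Pi\,\Xi^\sigma\Pi^* .$$
The kernel $\hat\theta=\theta-\Xi$ is regular of size $1$, so Lemma 3 gives $t=O_*(\sqrt Kh+h^s)$. Applying Lemma 3 to $\Xi^\sigma$ now shows that (12) has Hilbert–Schmidt norm $O_*(K^{1/2-s}h+h^s)$. The error in the mean is $(I-\sqrt{1-t}\,\lambda\Pi)(\nu-\hat\nu)^\sigma$ and satisfies the same bound.

Outside $\mathcal A$ we use the same steps with $\hat\theta$ replaced by $0$. The covariance error is then $O(\sqrt Kh+h^s)$, and $\mathbb P(\mathcal A^c)\lesssim\mathbb E\|\Xi\|_{\rm HS}\lesssim K^{-s}$. By (5), the expected conditional total variation distance between the output and a genuine standardized sample is therefore
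$$\lesssim\sqrt n\,(K^{1/2-s}h+h^s)\lesssim K^{3/2}h+\sqrt n\,h^s\lesssim a_{n,p}.$$
Multiplying by $\sigma$ and integrating turns the output into curves.

Now split the rows into two halves and transform the second half, using the first as pilot sample. Up to an error $O(a_{n,p})$, we then hold the first half of the grid data and an independent sample of complete curves. From these curves we simulate new grid data, which serve as pilot sample for transforming the first half. The two errors add up to $O(a_{n,p})$. ∎

### 6.3 Proof of Theorem 2

Throughout, $\mu=0$ and $\sigma\equiv1$. Let $\xi^0\sim\mathcal N(0,I)$ and let $P$ be an orthogonal projection in $\mathbb H$. Denote by $C_P$ the covariance matrix of $\big(\xi^0((I-P)\kappa_{x_j})+\epsilon_j\big)_j$. For $f\in\mathbb H$ put $\mathbf f=(Jf(x_j))_j$. If $Pf=Pg=0$, then
$$\mathbf f^\top C_P^{-1}\mathbf f\le\|f-g\|^2+\tau_{\min}^{-2}\sum_j\big(Jg(x_j)\big)^2.\tag{13}$$
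Indeed, for $w\in\mathbb R^p$ we have $w^\top\mathbf f=\langle(I-P)\sum_jw_j\kappa_{x_j},f-g\rangle+\sum_jw_jJg(x_j)$. By the Cauchy–Schwarz inequality, $(w^\top\mathbf f)^2$ is at most $w^\top C_Pw$ times the right side of (13).

Fix a smooth function $\psi$ supported in $(0,1)$ with $\|\psi^{(k)}\|=1$, and a small constant $c_1>0$.

**The second term of (4).** Let $M=\lceil C_1p^{1/(2k)}\rceil$ and define $f$ by $Jf(x)=M^{-k}\sum_{l=0}^{M-1}\psi(Mx-l)$, so that $\|f\|=1$. We compare $\Sigma=I$ with $\Sigma=I+t\,f\otimes f$, where $t=c_1\min(M^{-s},n^{-1/2})$. The smooth kernel $t\,Jf\otimes Jf$ has Hölder norm $O(tM^s)$. Hence both hypotheses belong to the submodel.

In $\mathcal F_n$, the total variation distance between the hypotheses is at least
$${\rm TV}\big(\mathcal N(0,I_n),\mathcal N(0,(1+t)I_n)\big)\ge\min(1,\sqrt n\,t)/100,$$
by Theorem 1.1 of Devroye et al. (2018). For the grid data we use (13) with $P=0$ and $g=f$, and then (5) after whitening. This bounds the distance by $C\sqrt n\,t\,pM^{-2k}\le CC_1^{-2k}\sqrt n\,t$. Markov kernels contract total variation, so the deficiency is at least half the difference of the two distances. For large $C_1$ and every design we obtain
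$$\delta(\mathcal E^+_{n,p},\mathcal F_n)\gtrsim\min\big(1,\ n^{1/2}p^{-s/(2k)}\big).\tag{14}$$

**Comparison of regression experiments.** For $0<\rho\le1$ let $\mathcal R_\rho$ be the experiment with parameter $\vartheta\in[-c_1,c_1]^{M\times M'}$ and observations
$$\mathbf X,\qquad\mathbf y=\rho\,n^{-1/2}\,\mathbf X\vartheta+\mathbf e .$$
Here $\mathbf X\in\mathbb R^{n\times M}$ and $\mathbf e\in\mathbb R^{n\times M'}$ have independent standard normal entries.

**Lemma 5.** *If $d=MM'$ is sufficiently large and $M^2M'/n$ is sufficiently small, then*
$$\delta(\mathcal R_\rho,\mathcal R_1)\gtrsim\min\big(1,(1-\rho)\sqrt d\big).$$

*Proof.* Together with $\mathbf X$, the statistic $(\mathbf X^\top\mathbf X)^{-1/2}\mathbf X^\top\mathbf y$ is sufficient. Given $\mathbf X$, it is normal with identity covariance and mean $\rho(\mathbf X^\top\mathbf X/n)^{1/2}\vartheta$. Moreover,
$$\mathbb E\big\|\big((\mathbf X^\top\mathbf X/n)^{1/2}-I\big)\vartheta\big\|_{\rm HS}^2\le\mathbb E\big\|(\mathbf X^\top\mathbf X/n-I)\vartheta\big\|_{\rm HS}^2=\frac{M+1}n\|\vartheta\|_{\rm HS}^2\lesssim\frac{M^2M'}n .$$
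So $\mathcal R_\rho$ is within Le Cam distance $1/8$ of the shift experiment $\mathcal N(\rho\vartheta,I_d)$.

In the shift experiment we count sign errors, in the spirit of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). Take the uniform prior on $\{\pm c_1\}^d$ and put $e(\rho)=\mathbb P(\mathcal N(0,1)>\rho c_1)$. Let the loss be one if more than $d\,e(1)+2\sqrt d$ signs are estimated wrongly, and zero otherwise.

The posterior is a product measure, so the signs of the observations form a Bayes rule. Its number of errors is binomial with parameters $d$ and $e(\rho)$. By Chebyshev's inequality, the Bayes risk is at most $1/16$ for $\rho=1$. It is at least $15/16$ for $\rho\le1-C_2/\sqrt d$, where $C_2$ depends only on $c_1$. For such $\rho$ it follows that $\delta(\mathcal R_\rho,\mathcal R_1)\ge1/2$.

Now let $\rho<1$ be arbitrary. The parameter cube is stable under multiplication by $\rho$. Iterating a Markov kernel $j$ times therefore gives
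$$\delta(\mathcal R_{\rho^j},\mathcal R_1)\le j\,\delta(\mathcal R_\rho,\mathcal R_1).$$
For $j=\lceil2C_2/((1-\rho)\sqrt d)\rceil$ and $d\ge4C_2^2$ we have $\rho^j\le1-C_2/\sqrt d$. Hence $\delta(\mathcal R_\rho,\mathcal R_1)\ge1/(2j)$. ∎

**Embedding the regression.** Let $M=\lfloor\min(n^{1/(2s+2)},p^{1/(3k)})\rfloor$, and put $\varphi_l(x)=\sqrt{2M}\,\psi^{(k)}(2Mx-l+1)$ for $1\le l\le2M$. These functions are orthonormal. Let $P$ project onto the span of $\varphi_1,\dots,\varphi_M$, which are supported in $[0,1/2]$.

Let $g_1,\dots,g_{M'}$, with $M'\le M$, be orthonormal and supported in $[1/2,1]$. We require that the $Jg_r$ are smooth, have disjoint supports and satisfy $\|(Jg_r)^{(j)}\|_\infty\lesssim M^{j+1/2-k}$, as the $J\varphi_l$ do. Set
$$\xi=\xi^0+n^{-1/2}\sum_{l\le M}\sum_{r\le M'}\vartheta_{lr}\,\xi^0(\varphi_l)\,g_r .$$
Then $\Gamma-\Gamma_0$ is a combination of the products $J\varphi_l\otimes Jg_r$, their transposes, and $Jg_r\otimes Jg_{r'}$, with coefficients $O(c_1n^{-1/2})$. It is smooth, with Hölder norm $O(c_1n^{-1/2}M^{s+1})=O(c_1)$. Also $\|\Sigma-I\|\lesssim c_1$. So these kernels belong to the submodel.

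From complete curves we obtain $\mathcal R_1$ by taking $\mathbf X_{il}=\xi_i(\varphi_l)$ and $\mathbf y_{ir}=\xi_i(g_r)$. Next suppose that
$$\mathbf f^\top C_P^{-1}\mathbf f\le\rho^2\|f\|^2\qquad\text{for all }f\in{\rm span}(g_1,\dots,g_{M'}).\tag{15}$$
With $\mathbf G=(Jg_r(x_j))_{j,r}$ this means $C_P\succeq\rho^{-2}\mathbf G\mathbf G^\top$. The grid data can then be generated exactly from $\mathcal R_\rho$, as
$$Y_i=\sum_l\mathbf X_{il}\,\big(J\varphi_l(x_j)\big)_j+\rho^{-1}\mathbf G\mathbf y_i+\mathcal N\big(0,\,C_P-\rho^{-2}\mathbf G\mathbf G^\top\big).$$
Thus (15) implies $\delta(\mathcal E^+_{n,p},\mathcal F_n)\ge\delta(\mathcal R_\rho,\mathcal R_1)$.

*Proof of (i).* Take $M'=1$ and $g_1(x)=\sqrt{2M}\,\chi^{(k)}(2M(x-1)+1)$. Here $\chi$ is smooth and vanishes on $(-\infty,0]$, and $\chi^{(k)}$ has unit norm in $L_2[0,1]$ and is a nonzero constant on $[1/2,1]$.

Let $w=c_2p^{-1/(2k)}$ and $g=g_1\mathbf 1_{[1-w,1]}$, so that $\|g\|^2\simeq Mw$. The function $Jg$ is nonzero at $O(pw)$ design points, and $(Jg)^2\le w^{2k-1}\|g\|^2$. For small $c_2$, the last term in (13) is therefore at most $\|g\|^2/2$. Since $\|g_1-g\|^2=1-\|g\|^2$, condition (15) holds with $\rho^2=1-\|g\|^2/2$. As $M^2/n\to0$, Lemma 5 yields
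$$\delta(\mathcal E^+_{n,p},\mathcal F_n)\gtrsim M^{3/2}p^{-1/(2k)}\simeq\min\big(1,\ n^{3/(4s+4)}p^{-1/(2k)}\big).$$
Together with (14) this proves (i).

*Proof of (ii).* For $s\le2$ we have $n^{3/(2s+2)}\le n^{1/s}$, and (14) suffices. So let $s>2$.

At least half of the functions $\varphi_{M+1},\dots,\varphi_{2M}$ have at most $2p/M$ design points in their support. Take these as the $g_r$. For $f$ in their span, $\tau_{\min}^{-2}\sum_j(Jf(x_j))^2\le H\|f\|^2$ with $H\simeq p/M^2$. Choosing $g=f/(1+H)$ in (13) gives (15) with $1-\rho^2=1/(1+H)\simeq M^2/p$. As $M^3/n\to0$, Lemma 5 gives the lower bound $M^3/p\simeq\min(1,n^{3/(2s+2)}/p)$. Together with (14) this proves (ii). ∎

### 6.4 Proof of Theorem 4

Necessity follows from Theorem 2(i), since on its submodel $\mathcal E^+_{n,p}$ and $\mathcal F_n$ are equivalent to $\mathcal E_{n,p}$ and $\mathcal F_n^\circ$, respectively.

For sufficiency we need two more lemmas. The first rests on the Bartlett decomposition. Related passages from covariance models to Gaussian matrix models appear in Butucea et al. (2024) and, through Gram–Schmidt orthogonalization, in Bresler and Harbuzova (2025).

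**Lemma 6.** *Let $d\le n/2$, and let $\Phi$ be a linear map on the symmetric $d\times d$ matrices with $\|\Phi Q\|_{\rm HS}\le\|Q\|_{\rm HS}$. There is a Markov kernel which, for all symmetric $Q$ with $\|Q\|_{\rm HS}\le1/4$, maps $\mathcal N(0,I+Q)^{\otimes n}$ to $\mathcal N(0,I+\Phi Q)^{\otimes n}$ up to a total variation error*
$$\lesssim\sqrt{d/n}+\sqrt d\,\|Q\|_{\rm HS}+\sqrt n\,\|Q\|_{\rm HS}^2.\tag{16}$$

*Proof.* Write $I+Q=(I+F)^\top(I+F)$, where $I+F$ is the upper triangular Cholesky factor. Let $Q^+$ be the upper triangular part of $Q$ with its diagonal halved. Then $F=Q^+-(F^\top F)^+$, so $\sqrt2\,\|F\|_{\rm HS}\le\|Q\|_{\rm HS}+\|F\|_{\rm HS}^2$. By continuity along the segment from $0$ to $Q$ we obtain
$$\|F\|_{\rm HS}\le\|Q\|_{\rm HS},\qquad\|F-Q^+\|_{\rm HS}\le\|Q\|_{\rm HS}^2 .$$

In the QR decomposition of the $n\times d$ data matrix, the orthonormal factor is uniformly distributed and independent of the triangular factor. The latter equals $\mathbf R_0(I+F)$, where $\mathbf R_0$ has independent entries. These are standard normal above the diagonal and $\chi_{n-l+1}$-distributed at position $(l,l)$ (Muirhead, 1982, Theorem 3.2.14).

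The scores of $\chi_N$ and $\mathcal N(\sqrt N,1/2)$ differ by $((x-\sqrt N)^2-1)/x$, whose second moment under $\chi_N$ is $O(1/N)$ for large $N$. By the Gaussian logarithmic Sobolev inequality, their Kullback–Leibler divergence is $O(1/N)$. At a cost of $O(\sqrt{d/n})$ we may thus replace $\mathbf R_0$ by
$$\mathbf R_1={\rm diag}\big(\sqrt{n-l+1}\big)+\mathbf W .$$
Here $\mathbf W$ is centered Gaussian and upper triangular, with variances $1$ above the diagonal and $1/2$ on it.

Given the preceding columns, column $l$ of $\mathbf R_1(I+F)$ is Gaussian, with covariance $(1+F_{ll})^2$ times that of column $l$ of $\mathbf W$. The chain rule and Jensen's inequality bound the Kullback–Leibler divergence of $\mathbf R_1(I+F)$ from $\mathbf R_1+\sqrt n\,Q^+$ by a multiple of
$$d\sum_lF_{ll}^2+\mathbb E\|(\mathbf R_1-\sqrt n\,I)F\|_{\rm HS}^2+n\|F-Q^+\|_{\rm HS}^2\ \lesssim\ d\|Q\|_{\rm HS}^2+n\|Q\|_{\rm HS}^4 .$$

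So up to the error (16), the sample can be transformed into $\sqrt n\,Q+\mathbf W+\mathbf W^\top$ and back, by Markov kernels which do not depend on $Q$. The noise $\mathbf W+\mathbf W^\top$ is isotropic for the Hilbert–Schmidt norm. We apply $\Phi$, add independent Gaussian noise to restore the covariance, and transform back. ∎

From now on let $\mu=0$ and $s>1$. Besides (6), assume that $\sqrt n\,h^s\le1$ and $m\le\sqrt n$. Put
$$\eta=h^{1/(4s+6)}+Kh+(ph^{2k})^{-1}.$$

**Lemma 7.** *The pilot sample yields estimators $\hat\tau_j\in[\tau_{\min},\tau_{\max}]$ and $\hat\sigma^2\in[c_0,c_0^{-1}]$ with*
$$\hat\tau_j^2-\tau_j^2=O_*(n^{-1/2}),\qquad\hat\sigma^2(x)-\sigma^2(x)=O_*(\eta\,n^{-1/2}).$$

*Proof.* Truncation to the stated ranges only reduces the errors. Let $\hat\tau_j^2$ be the sample variance at $x_j$ minus $\hat\Gamma(x_j,x_j)$. The first bound follows from Lemma 4.

For interior $l$, subtract $\langle\hat\theta b_l,b_l\rangle+\sum_jN_{lj}^2\hat\tau_j^2$ from the sample variance of $U_l$, and divide by $\|b_l\|^2\simeq1$. By Lemmas 2 and 4 the result is
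$$y_l=\int\sigma^2\,b_l^2/\|b_l\|^2+e_l+O_*\big(hK^{-s}+(ph^{2k})^{-1}n^{-1/2}\big),$$
where $e_l$ is the centered sampling error. Since $\|{\rm Cov}(U)\|\lesssim1$,
$$\sum_{l'}|{\rm Cov}(e_l,e_{l'})|\lesssim n^{-1}\sum_{l'}{\rm Cov}(U_l,U_{l'})^2\lesssim n^{-1}.$$

Given $x$, use the $\ell=\lceil m^{1/(2s+3)}\rceil$ interior indices with $t_l$ nearest to $x$. Fit a polynomial $\pi$ of degree $\lceil s\rceil$ by least squares, matching $\int\pi\,b_l^2/\|b_l\|^2$ to $y_l$, and put $\hat\sigma^2(x)=\pi(x)$. These functionals differ from $\pi(t_l)$ by $O(1/\ell)$ times the supremum of $|\pi|$ on the window. Hence the rescaled Gram matrix is uniformly positive definite for large $\ell$.

The estimator thus has weights $O(1/\ell)$ and is exact for polynomials. Its approximation error is $O((\ell h)^{s+1})=O(h^s\ell^{-1/2})$, and the $e_l$ contribute $O_*((n\ell)^{-1/2})$. This gives the second bound. ∎

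**Removing the band.** Carry out Step 1 with these estimators. We work on $\mathcal A$, whose complement again has probability $O(K^{-s})$. The operator $\lambda\hat DA\hat\sigma$ is a contraction, so $I+\Theta\succeq\frac12c_0^2I$. Therefore
$$W:=(I+\Theta)^{-1/2}=I+\Theta G_\Theta,$$
where $G_\Theta$ is a function of $\Theta$ with $\|G_\Theta\|\lesssim1$. By (11), $WV$ has covariance $I+Q$ with $Q=W(\Psi+E)W$.

We define $\Phi$ as follows. Entries which involve an atom are unchanged. For each interior $l$, apply $S_{q_l}$ to the last $q_l=\min(q,l-2)$ entries of the column $(Q_{jl})_{3\le j\le l}$. Then complete the matrix by symmetry. The result does not depend on the interior entries with $|j-l|\le2$, and $\Phi$ is a contraction for the Hilbert–Schmidt norm. We claim that
$$\sqrt n\,\|\Phi Q-W\Psi W\|_{\rm HS}=O_*(\eta+K^{3/2}h).\tag{17}$$

We first record the size of $\Psi$ and $\Theta$. Since $s>1$, we have $h^s\le K^{-s}\cdot Kh$. Lemma 7 gives $\hat\sigma(t_{j+1})-\hat\sigma(t_j)=O_*(h)$. For interior $j$ and $l$, Lemma 2(i) and (9) therefore yield
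$$\Psi_{jl}=O_*(hK^{-s}),\qquad\|\Psi_{j\cdot}\|=O_*(\sqrt h\,K^{-s}),\qquad\|\Psi\|_{\rm HS}=O_*(K^{-s}).\tag{18}$$
Taking a first difference in $j$ improves the first two bounds by the factor $Kh$. The same statements hold for $\Theta$, with $1$ in place of $K^{-s}$.

Now expand
$$W\Psi W=\Psi+\Theta G_\Theta\Psi+\Psi G_\Theta\Theta+\Theta G_\Theta\Psi G_\Theta\Theta .$$
In each of the last three terms, the $(j,l)$ entry is a bilinear form in row $j$ and row $l$ of $\Psi$ or $\Theta$. Hence the interior entries of $W\Psi W$ are $O_*(hK^{-s})$, and their differences in $j$ are smaller by the factor $Kh\le1/q_l$. By (8), $\Phi$ changes each of $q_l$ entries in column $l$ by $O_*(hK^{-s}/q_l)$. Since $\sum_l1/q_l\lesssim K+\log m\lesssim K$, we get
$$\|\Phi(W\Psi W)-W\Psi W\|_{\rm HS}=O_*(K^{1/2-s}h).$$

By Lemmas 2 and 7, $E$ consists of two parts. One is an interior band $|j-l|\le2$ with entries $O_*(\eta/\sqrt n)$. The other is a block on the atoms with entries $O_*(h/\sqrt n)$. As $\Phi$ annihilates the band, $\|\Phi E\|_{\rm HS}=O_*(\eta/\sqrt n)$.

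Each interior column of $\Theta E$ combines at most five columns of $\Theta$, each of norm $O_*(\sqrt h)$. Summing over the columns gives $\|\Theta E\|_{\rm HS}=O_*(\eta/\sqrt n)$. Since $G_\Theta$ commutes with $\Theta$, the same bound holds for $WEW-E$. This proves (17).

We also have $\|Q\|_{\rm HS}+\|W\Psi W\|_{\rm HS}=O_*(K^{-s}+\sqrt{m/n})$. The probability that this sum exceeds $1/4$ is of the same order. Now apply Lemma 6 to the vectors $WV_i$ and multiply the results by $W^{-1}$. By (5) and (17), we obtain a sample from $\mathcal N(0,I+\Theta+\Psi)$ up to an expected error
$$\lesssim\eta+K^{3/2}h+(m+K^2)/\sqrt n.\tag{19}$$

**Returning to curves.** We apply Step 2 to this sample, with $\hat\nu=0$. By Lemmas 2 and 7,
$$\|\hat\theta^{\hat\sigma}-\hat\theta^\sigma\|_{\rm HS}=O_*(\eta/\sqrt n),\qquad\|\hat D-D_\sigma\|+\|\hat B-B\|=O_*(\sqrt{m/n}),$$
and hence $1-\lambda^2=O_*(h+\sqrt{m/n})$. Lemma 3 now gives $t=O_*(\sqrt Kh+h^s+\sqrt{m/n})$. It also shows that (12) has Hilbert–Schmidt norm
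$$O_*\big(\eta/\sqrt n+K^{-s}(\sqrt Kh+\sqrt{m/n})+h^s\big).$$
By (5), the total expected error is bounded by a multiple of (19) plus $\sqrt n\,h^s$.

Since $s>1$, we have $\alpha<1/2$, and $K^2/\sqrt n$ decays like a power of $n$. Put
$$\omega_n=n^{-\alpha}\min\big(p^{1/(2k)},\sqrt n\big),\qquad m=\lceil n^\alpha\sqrt{\omega_n}\rceil .$$
If $\omega_n$ is large, all conditions on $h$ hold. Moreover, each of $K^{3/2}h$, $\sqrt n\,h^s$, $(ph^{2k})^{-1}$ and $m/\sqrt n$ is $O(\omega_n^{-1/2})$. The remaining terms decay like powers of $n$, and $\omega_n\le\sqrt n$. We have thus shown that, for some $c>0$:

(∗) *Given $n$ centered rows of grid data, one can keep $\lceil n/2\rceil$ of them and replace the others by complete standardized curves independent of those kept, with total variation error $O(\omega_n^{-c})$.*

**Completion of the proof.** Let $p\gg p_n^\star$. Orthonormal contrasts of the rows of (1) remove the arbitrary mean and give $n-1$ independent centered rows. We apply (∗) repeatedly to the rows that were kept, until at most $n^{1/4}$ remain, and discard those. The successive sample sizes $N$ decrease geometrically, and $\omega_N^{-1}\le N^\alpha p^{-1/(2k)}+N^{\alpha-1/2}$. So the errors sum to
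$$O\Big(\big(n^\alpha p^{-1/(2k)}\big)^c+n^{-c(1/2-\alpha)/4}\Big)=o(1).$$

At most $n^{1/4}+1$ curves are still missing. Consider the subspace of $\mathbb H$ spanned by the atoms and the indicators of $\lceil n^{1/4}\rceil$ equal cells. Estimate $I+\theta^\sigma$ by the empirical second moment operator of the available standardized curves on this subspace, and by the identity on its orthogonal complement. The kernel $\theta^\sigma$ is Lipschitz, so both the approximation error and the expected sampling error are $O(n^{-1/4})$ in Hilbert–Schmidt norm. By (5), drawing the missing curves from the estimated law costs $O(n^{-1/8})$. Hence $\delta(\mathcal E_{n,p},\mathcal F_n^\circ)\to0$. ∎
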